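# Diffusion Auction Design for Independent Bidders: Optimal Revenue up to ε and poly(1/ε) Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

In an auction on a network, bidders hear of the sale only from other bidders, who may prefer to keep their competitors out. Bhattacharya, Dave, Dey and Nath [1] found the revenue-optimal auction within a restricted class, the referral auctions, for i.i.d. valuations with a monotone hazard rate. They left open the cases of non-identical bidders and of unrestricted diffusion auctions. We settle both approximately.

Suppose the valuations are independent, with arbitrary known priors of finite mean. For every $\varepsilon\in(0,1)$ we give a randomized, individually rational auction in which truthful bidding and full forwarding are dominant strategies. It needs no prior information about the network. On every network it earns in expectation at least $1-\varepsilon$ times Myerson's optimal revenue from all bidders except the $k=O(\varepsilon^{-51})$ whose removal hurts most.

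We also show that $k=\Omega(1/\varepsilon)$ is necessary for some priors. Our auction pays referral bonuses, and these are necessary too: without them, no positive fraction of this benchmark can be guaranteed for all priors, for any fixed $k$.

## 1 Introduction

Myerson [7] determined how to sell one item to a given set of bidders with independent valuations. On a social network that set is not given. The seller knows only her neighbors, and every other bidder must be invited by a potential rival. A *diffusion auction* [5] has to make both honest bidding and inviting worthwhile. This raises the question of how much of Myerson's revenue the second requirement costs.

Bhattacharya et al. [1] study *referral auctions*, in which the seller's revenue comes from an auction among the first-level subtrees of a referral tree. Their main theorem identifies the best such auction, maxViVa, for i.i.d. valuations with a monotone hazard rate (MHR). Its virtual valuations depend on the sizes of the subtrees. The seller must know these in advance, since reading them from the reports destroys the incentive to forward [3].

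We drop the assumptions of identical priors, MHR and known subtree sizes, and we compare with all diffusion auctions. In exchange, our guarantee is approximate. On an unknown network this is unavoidable.

### 1.1 Our contributions

Valuations are independent throughout, with known priors of finite mean. Let $\mathrm{OPT}(N)$ be Myerson's revenue from the bidders $N$, and let

$$\mathrm{OPT}_{-k}(N)=\min_{S\subseteq N,\ |S|\le k}\mathrm{OPT}(N\setminus S).$$

1. We introduce the *Quota and Bonus Auction* (QBA). It is truthful and individually rational on every directed graph, for every outcome of its coins (Theorem 1).
2. Our main result is that QBA earns at least $(1-\varepsilon)\mathrm{OPT}_{-k}(N)$ on every network, with $k=O(\varepsilon^{-51})$ (Theorem 2). The number $k$ does not depend on the priors, the network or its size.
3. If no bidder supplies more than an $\varepsilon/k$ share of Myerson's revenue, QBA is within a factor $1-2\varepsilon$ of every Bayesian truthful, interim individually rational diffusion auction. This includes auctions designed for the true network (Corollary 1).
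4. For some priors $k=\Omega(1/\varepsilon)$ is necessary (Theorem 3). Auctions that never pay a bidder guarantee no positive fraction of $\mathrm{OPT}_{-k}$ over non-identical uniform priors (Theorem 4).

### 1.2 Related work

Li et al. [5] introduced the model, and Li, Hao and Zhao [4] characterized its deterministic truthful auctions.

The closest work is by Zhang, Zheng and Zhao [9]. They attain Myerson's revenue when the number of bidders is known, and show that no auction is optimal on all networks. On unknown networks, their auction CWM has tight ratio $r^*/\bar v$ for i.i.d. MHR valuations. Here $r^*$ is the monopoly price and $\bar v$ is the top of the support, so the ratio can be arbitrarily small.

Huang et al. [3] add a reserve price to the auction of [5] for i.i.d. bidders. Their main analysis, for uniform valuations, gives the ratio $1-1/d$, where $d$ is the seller's degree. Zhang et al. [8] give prior-free randomized auctions for valuations in $[0,1]$, whose welfare guarantee has an additive loss. The exact Bayesian optimum for one bidder who may know a second is found in [10], and it sometimes pays a referral bonus.

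We borrow several ideas:

- Critical nodes (dominators) come from [5].
- Priority for the claimant nearest the seller comes from [9]. So does letting a bidder claim the item on the strength of a large enough part of her report.
- Pairing a reward with a higher winning threshold follows the payment structure of [4].
- Measuring a loss in bidders is in the spirit of Bulow and Klemperer [2].
- Lemma 4 is modeled on the exponential integrability of the Marcinkiewicz integral [11], although we prove it directly.

## 2 Basic Problem Setup

A seller $s$ has one item. There is a countable set of potential bidders. Bidder $i$ has a private valuation $v_i\ge0$ and a private finite set $r_i$ of out-neighbors. The valuations are independent, and the law $F_i$ of $v_i$ has finite mean. The seller can look up $F_i$ when $i$ appears. She knows nothing about the network beyond her own neighbors.

Bidder $i$ reports a bid $\hat v_i\ge 0$ and a set $\hat r_i\subseteq r_i$. Let $N$ be the set of bidders reachable from $s$ along reported edges, which we assume finite. A *diffusion auction* uses the reports of $N$, and possibly coins, to choose at most one winner in $N$ and a payment for each member of $N$. Payments may be negative, and utilities are quasi-linear. The revenue $\mathrm{Rev}(G)$ on a network $G$ is the expected sum of the payments under truthful reports.

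Bidder $j$ *dominates* $i$ if every reported path from $s$ to $i$ contains $j$. She does so *strictly* if also $j\ne i$. It is standard that domination is the ancestor relation of a tree rooted at $s$, and that every simple path to $i$ visits the dominators of $i$ in tree order.

Let $D_i$ be the set of bidders that $i$ dominates. Then $O_i=N\setminus D_i$ is the set of bidders reachable without $i$. We use two consequences of the tree structure:

- If $j$ strictly dominates $i$, then $O_j\cup\{j\}\subseteq O_i$.
- If neither dominates the other, then $i\in O_j$, $j\in O_i$ and $O_i\cup O_j=N$.

We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$. A maximum over the empty set is $0$.

## 3 Design Desiderata

We use the incentive notions of [1].

**Definition 1.** An auction is *diffusion dominant strategy incentive compatible* (DDSIC) if the following hold for every bidder $i$ and all reports of the others:

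1. For each $\hat r_i\subseteq r_i$, the bid $v_i$ maximizes her utility.
2. With the bid $v_i$, the report $\hat r_i=r_i$ maximizes her utility.

It is *individually rational* (IR) if truthful reporting always gives non-negative utility.

The weaker Bayesian notions, DBIC and interim IR (IIR), require the same inequalities in expectation over the other valuations, for all neighbor reports of the others.

Fix a network and a DBIC, IIR auction. By the payment formula of [7, 1], the probability $\alpha_i(v)$ that $i$ wins with valuation $v$ is non-decreasing, and her expected utility satisfies

$$u_i(v)\ \ge\ \int_0^v\alpha_i(x)\,dx. \tag{1}$$

Our benchmark rests on Myerson's theorem [7]; see [6] for priors without densities. Appendix A proves the form we need.

**Fact 1.** *For each $i$ there is a non-decreasing function $X_i$ with $0\le X_i(v)\le v$, the non-negative ironed virtual valuation, with the following properties.*

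*(a) Let $I\subseteq(0,\infty)$ be upward closed, and suppose $A=\{v:X_i(v)\in I\}$ is non-empty. Then $(\inf A)\Pr[v_i\in A]=\mathbb E[X_i(v_i);v_i\in A]$.*

*(b) The best revenue of a Bayesian truthful, interim IR auction among a fixed finite set $S$ is $\mathrm{OPT}(S)=\mathbb E\max_{i\in S}X_i(v_i)$. It is attained by selling, at her threshold price, to a uniformly random bidder among those with the highest positive $X_i$.*

In particular, every DBIC and IIR diffusion auction has $\mathrm{Rev}(G)\le\mathrm{OPT}(N)$. Offering a price $b$ to the members of $S$ in turn shows that

$$b\cdot\Pr[\text{some } i\in S \text{ has } v_i\ge b]\ \le\ \mathrm{OPT}(S). \tag{2}$$

## 4 A DDSIC mechanism with quotas and bonuses

We begin with the idea. Whatever a bidder could obtain by hiding her neighbors must remain available when she reveals them. Offers made in small networks therefore persist in large ones. Along a long chain of dominators, one of these offers is likely to be accepted before the best bidder is reached.

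QBA limits this in three ways. Each bidder is served only at the top of her own distribution. A *quota* denies an offer to a bidder at the end of a thin chain until she has recruited enough competition. Finally, once the market has grown far beyond what it was without her recruits, a *bonus* buys her old offer back.

Fix $\varepsilon\in(0,1)$ and put

$$\gamma=\frac\varepsilon8,\qquad \delta=\Big(\frac{\gamma}{20}\Big)^{50},\qquad k=\Big\lceil\frac{\ln(1/\gamma)}{\delta}\Big\rceil,\qquad \kappa=\frac{\gamma^2}{25},\qquad \eta=\Big(\frac{\gamma^2\delta}{8}\Big)^2 .$$

**Scores.** Bidder $i$ is *active* if $X_i(\hat v_i)>t_i$, or if $X_i(\hat v_i)=t_i$ and a biased coin shows heads. The number $t_i\ge0$ and the bias are chosen so that a truthful $i$ is active with probability exactly $\delta$.

Let $\tilde X_i=X_i(\hat v_i)$ if $i$ is active, and $\tilde X_i=0$ otherwise. Her *score* is

$$Y_i=\big(1-\gamma U_i^{1/24}\big)\tilde X_i,$$

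where $U_i$ is uniform on $[0,1]$. All coins, including the $U_i$, are independent of each other and of the valuations. For a finite set $S$ of bidders define

$$W(S)=\mathbb E\max_{i\in S}Y_i,$$

where the expectation is over truthful bids and coins. The function $W$ depends only on the priors. It is monotone and subadditive.

**Quotas.** For $i\in N$ let

$$m_i=W(O_i),\qquad R_i=W(O_i\cup\{i\}),\qquad \mu_i=R_i-m_i,\qquad y_i=\mu_i/R_i,$$

with $y_i=0$ if $\mu_i=0$. Suppose $\mu_i>0$. Let $j_1,\dots,j_d=i$ be the dominators of $i$ in order, and put $m_{j_0}=0$. For $x\ge R_i$ define

$$\Phi_i(x)=\Bigg(1+\Big(\frac{x-R_i}{\mu_i}\Big)^2\Bigg)\prod_{t=1}^d\Bigg(1+\Big(\frac{m_{j_t}-m_{j_{t-1}}}{x-m_{j_t}}\Big)^2\Bigg).$$

The *quota* of $i$ is

$$\tau_i=\min\{x\ge R_i:\ \Phi_i(x)\ge\kappa\,y_i^{-0.96}\}.$$

The function $\Phi_i$ is continuous and $\Phi_i(2R_i)\ge y_i^{-2}$. So the minimum exists, and $\tau_i\le2R_i$. If $\mu_i=0$, set $\tau_i=\infty$.

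**Bonuses.** Bidder $i$ is *rewarded* if $\mu_i>0$ and $R_i\le\eta\,y_i^4\,W(N)$. Her *bonus* is $b_i=\sqrt{R_i\,W(N)}$ if she is rewarded, and $b_i=0$ otherwise.

> **Algorithm 1: QBA**
>
> 1. Draw the coins. Compute $Y_i$, $\tau_i$ and $b_i$ for all $i\in N$.
> 2. For $e\in\hat r_i$, the *branch* $B_{i,e}$ is the set of bidders reachable from $e$ without passing through $i$, including $e$. Let $K_i$ be the union of $O_i\cup\{i\}$ and all branches of $i$ in which every score is below $Y_i$.
> 3. Bidder $i$ *claims* the item if
>    - (C1) $Y_i\ge\gamma R_i$ and $Y_i>\max_{j\in O_i}Y_j$,
>    - (C2) $W(K_i)\ge\tau_i$, and
>    - (C3) $\hat v_i\ge b_i$.
> 4. If nobody claims, the item is unsold. Otherwise the claimant who dominates all other claimants wins. She is charged the infimum of the bids with which she would win, everything else being fixed.
> 5. Every $i\in N$ receives $b_i$, whether or not she wins.

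By (C1), one of any two claimants dominates the other, so Step 4 is well defined.

**Illustration of the quotas.** In a star, $\Phi_i(R_i)=1+(1/y_i-1)^2\ge y_i^{-2}/2$. Hence $\tau_i=R_i$, and nobody with $\mu_i>0$ has to recruit.

Now take a chain of $n$ bidders, each of whom adds the same amount $\mu$ to $W$. The $d$-th bidder has $y_i=1/d$ and $\Phi_i(R_i)=\prod_{j<d}(1+j^{-2})<6$. For large $d$ she therefore cannot claim after hiding her successor. However, $\tau_i\le R_i+\mu d^{0.48}$, so all but the last $\lceil n^{0.48}\rceil$ bidders have $\tau_i\le W(N)$.

**Theorem 1.** *For every outcome of its coins, QBA is DDSIC and IR.*

*Proof.* Fix the coins, a reached bidder $i$, and the reports of everybody else.

*Part 1: quotas and bonuses.* A simple path to $i$ uses no edge leaving $i$. So her report does not affect her list of dominators. For each dominator $j$, including $i$ herself, the set $O_j$ is reachable without $j$ and does not contain $i$. It is therefore unaffected too, and so are $R_j$, $y_j$ and $\tau_j$. The set $N$ grows with $\hat r_i$, so $b_j$ is non-decreasing in $\hat r_i$. It does not depend on the bids.

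*Part 2: claims of the dominators.* Condition (C1) for $i$ does not involve $\hat r_i$. Consider only bids of $i$ that satisfy it, and let $j$ strictly dominate $i$. Then $Y_j<Y_i$, so no branch of $j$ that contains $i$ is used in $K_j$.

Whether a branch contains $i$ does not depend on the report of $i$. A branch that does not contain $i$ is unaffected by her report. Thus (C1) and (C2) for $j$ do not depend on that report. By Part 1, (C3) for $j$ only becomes harder as $\hat r_i$ grows.

*Part 3: the utility of $i$.* Let $A$ be the set of bids at which $i$ satisfies (C1) and (C2) and no strict dominator claims. The set $K_i$ grows with $Y_i$ and with $\hat r_i$. Together with Part 2, this shows that $A$ grows with $\hat r_i$, and that

$$A=\{v:X_i(v)\in I\}\quad\text{for an upward closed } I\subseteq(0,\infty). \tag{3}$$

Let $p=\inf A\in[0,\infty]$. Bidder $i$ wins exactly when her bid lies in $A\cap[b_i,\infty)$, and she is then charged $\max\{p,b_i\}$. Hence truthful bidding is optimal, and it gives her

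$$b_i+\big(v_i-\max\{p,b_i\}\big)^+=\max\{b_i,\ v_i-(p-b_i)^+\}\ \ge\ 0 .$$

When $\hat r_i$ grows, $b_i$ does not fall and $p$ does not rise. So this utility does not fall. ∎

## 5 Bayesian Setup and Near-Optimal Revenue

Fix a network with truthful reports, and write $w=W(N)$. Quotas and bonuses are now constants. We first compare $w$ with the benchmark. We then show that the bidder with the highest score usually meets her quota and is rarely pre-empted by a dominator.

### 5.1 Properties of the scores

**Lemma 1.** *(a) $\mathrm{OPT}(S)\le 2W(S)/\delta$ for every finite $S$. (b) $w\ge(1-\gamma)^2\,\mathrm{OPT}_{-k}(N)$.*

*Proof.* In both parts we use $Y_i\ge(1-\gamma)\tilde X_i$.

(a) For $x\ge0$,

$$\Pr[\tilde X_i>x]=\min\{\delta,\Pr[X_i>x]\}\ge\delta\Pr[X_i>x].$$

So $\tilde X_i$ stochastically dominates the variable obtained by keeping $X_i$ independently with probability $\delta$ and setting it to $0$ otherwise. Hence $\mathbb E\max_S\tilde X_i\ge\delta\,\mathrm{OPT}(S)$.

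(b) Assume $|N|>k$, since otherwise the right side is $0$. Let $S$ consist of $k$ bidders with the largest $t_i$. With probability $1-(1-\delta)^k\ge1-\gamma$, some $i\in S$ is active. This event is independent of the valuations outside $S$.

When it occurs, every inactive $j\notin S$ has $X_j\le t_j\le t_i\le\tilde X_i$. Therefore $\max_N\tilde X_j\ge\max_{N\setminus S}X_j$. Taking expectations gives $w\ge(1-\gamma)^2\,\mathrm{OPT}(N\setminus S)$. ∎

If $w=0$, then $\mathrm{OPT}(N)=0$ and QBA makes no transfers. From now on assume $w>0$.

Let $\rho_i=\mathbb E[Y_i;\ Y_i>\max_{j\in O_i}Y_j]$. The noise in the scores lets us bound $\rho_i$ in terms of the marginal contribution $\mu_i$.

**Lemma 2.** $\rho_i\le(25/\gamma)\,R_i\,y_i^{0.96}$.

*Proof.* Let $T=\max_{j\in O_i}Y_j$, so that $\mu_i=\mathbb E(Y_i-T)^+$. Condition on $\tilde X_i$ and $T$, and let $q$ be the probability over $U_i$ that $Y_i>T$. If $q>0$, then $T\le(1-\gamma q^{1/24})\tilde X_i$. So the conditional mean of $(Y_i-T)^+$ is at least

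$$\gamma\tilde X_i\int_0^q\big(q^{1/24}-u^{1/24}\big)\,du=\frac{\gamma}{25}\,\tilde X_i\,q^{25/24}.$$

Hence $\mathbb E[\tilde X_iq^{25/24}]\le25\mu_i/\gamma$. Also $\mathbb E\tilde X_i\le R_i/(1-\gamma)\le25R_i/\gamma$. By Hölder's inequality,

$$\rho_i\le\mathbb E[\tilde X_iq]\le\mathbb E[\tilde X_iq^{25/24}]^{0.96}\,\mathbb E[\tilde X_i]^{0.04}\le\frac{25}{\gamma}\,\mu_i^{0.96}R_i^{0.04}. \qquad∎$$

### 5.2 Properties of the quotas

The next lemma shows that bidders whose quota exceeds the whole market matter little.

**Lemma 3.** $\sum_{i:\ \tau_i>w}\rho_i\le\gamma w$.

*Proof.* Put $a_j=w-m_j$ for $j\in N$. For the seller put $a_s=w$ and $\mu_s=0$.

The sets $D_c$, for the children $c$ of a node $j$ in the dominator tree, are disjoint. In each realization, at most one of them lowers the highest score when it alone is deleted. Deleting all of them lowers it at least as much. Taking expectations,

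$$\mu_j+\sum_c a_c\le a_j. \tag{4}$$

Consider a random walk down the dominator tree from $s$. At a node $j$ with $a_j>0$, put

$$\pi_j(a)=\frac{a^2}{a^2+(a_j-a)^2}.$$

The walk moves to child $c$ with probability $\pi_j(a_c)$, selects $j$ and stops with probability $\pi_j(\mu_j)$, and otherwise dies. By (4), each of these fractions has denominator at least $\mu_j^2+\sum_ca_c^2$. So they sum to at most $1$.

A bidder $i$ with $\mu_i>0$ is selected with probability exactly $1/\Phi_i(w)$. Therefore $\sum_{i:\mu_i>0}1/\Phi_i(w)\le1$.

If $\mu_i>0$ and $\tau_i>w$, then $y_i^{0.96}<\kappa/\Phi_i(w)$, because $w\ge R_i$. If $\mu_i=0$, then $\rho_i=0$. By Lemma 2, the required sum is at most $(25/\gamma)\,w\,\kappa=\gamma w$. ∎

In contrast, few bidders on any one chain can meet their quota without the rest of that chain. Fix $h\in N$. For a strict dominator $j$ of $h$, let $j^+$ be the next dominator of $h$. Define

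$$C_h=\{j:\ j\text{ strictly dominates }h\text{ and }\tau_j\le m_{j^+}\}.$$

**Lemma 4.** $\sum_{j\in C_h}y_j^{0.84}(R_j/w)^{0.005}\le1600\,\kappa^{-1/6}$.

*Proof.* Let $H(u)=(1+u^{-2})^{1/6}-1$ for $u>0$. This function is decreasing. It is at most $u^{-1/3}(1+u^2/6)-1$ on $(0,1]$, and at most $u^{-2}/6$ on $[1,\infty)$. Hence

$$\int_0^\infty H\le\frac9{16}+\frac16<\frac34 .$$

Let $0=z_0<z_1<\dots<z_r$ be the distinct values among $0$ and the $m_j$, where $j$ ranges over the dominators of $h$. For $1\le t\le r$ put

$$H_t(x)=H\Big(\frac{x-z_t}{z_t-z_{t-1}}\Big)\quad\text{if }x>z_t,\qquad H_t(x)=0\quad\text{otherwise}.$$

Define

$$Q=\prod_{t=1}^r(1+H_t),\qquad\omega(x)=x^{-0.995},\qquad J=\int_0^wQ\,\omega .$$

The integrand has finitely many singularities, at distinct points, and each is integrable. So $J<\infty$.

*An upper bound on $J$.* Expand

$$Q=1+\sum_tH_t\prod_{l<t}(1+H_l).$$

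On $(z_{t-1},\infty)$ the function $\omega\prod_{l<t}(1+H_l)$ is decreasing, and on $(z_{t-1},z_t]$ it equals $Q\omega$. Since $H_t$ vanishes up to $z_t$ and $\int H_t\le\frac34(z_t-z_{t-1})$, we obtain

$$\int_0^w\omega\,H_t\prod_{l<t}(1+H_l)\ \le\ \frac34\int_{z_{t-1}}^{z_t}Q\,\omega .$$

Summing over $t$ gives $J\le200\,w^{0.005}+\frac34J$. Thus $J\le800\,w^{0.005}$.

*A lower bound on $J$.* For $j\in C_h$, the intervals $(m_j,\tau_j]\subseteq(m_j,m_{j^+}]$ are disjoint. On such an interval, $Q\omega$ is decreasing and $Q^6$ equals the product over $t$ in the definition of $\Phi_j$. Since $(1+z^2)^{1/6}\le1+z$ for $z\ge0$,

$$\Phi_j(\tau_j)^{1/6}\le Q(\tau_j)\,\frac{\tau_j-m_j}{\mu_j}.$$

Using $\tau_j\le2R_j$ and $\Phi_j(\tau_j)\ge\kappa y_j^{-0.96}$, we get

$$\int_{m_j}^{\tau_j}Q\,\omega\ \ge\ \mu_j\,\Phi_j(\tau_j)^{1/6}\,\omega(2R_j)\ \ge\ \tfrac12\,\kappa^{1/6}\,y_j^{0.84}R_j^{0.005}.$$

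Sum over $j\in C_h$ and compare with the upper bound. ∎

### 5.3 Bonuses and pre-emption

**Lemma 5.** *The rewarded bidders are totally ordered by domination. Any non-empty set $S$ of them satisfies $W(S)\le\max_{i\in S}R_i\le\eta w$. Moreover, $\sum_ib_i\le4\sqrt\eta\,w$.*

*Proof.* If neither of two rewarded bidders $i,j$ dominated the other, subadditivity would give $w\le m_i+m_j\le2\eta w<w$. This proves the first claim. The second follows because $S\subseteq O_i\cup\{i\}$ for the deepest $i\in S$.

By the first claim, the intervals $(m_i,R_i]$ of the rewarded bidders are disjoint subsets of $(0,\eta w]$. A rewarded bidder has $1\le y_i(\eta w/R_i)^{1/4}$, and so $b_i\le\eta^{1/4}w^{3/4}\mu_iR_i^{-3/4}$. Hence

$$\sum_ib_i\le\eta^{1/4}w^{3/4}\int_0^{\eta w}x^{-3/4}\,dx=4\sqrt\eta\,w. \qquad∎$$

Let $E_h$ be the event that some $j\in C_h$ satisfies (C1) and (C3). It depends only on the valuations and coins of $O_h$, so it is independent of $Y_h$.

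**Lemma 6.** *(a) If $h$ has the strictly highest score and $E_h$ fails, then no other bidder claims. (b) $\Pr[E_h]\le2\gamma^2$.*

*Proof.* (a) Suppose $j\ne h$ claims. By (C1), $j$ dominates $h$.

Suppose a branch $B_{j,e}$ contains some $x\in D_{j^+}$. Follow a simple path from $s$ to $j$, then go to $e$, and continue inside the branch to $x$. This walk must visit $j^+$, and its first part does not. So $j^+\in B_{j,e}$. Since $j^+$ reaches $h$ without passing through $j$, the branch contains $h$ and is not used in $K_j$.

It follows that $K_j\subseteq O_{j^+}$. Now (C2) gives $\tau_j\le m_{j^+}$. So $j\in C_h$ and $E_h$ occurs, a contradiction.

(b) We treat two groups of bidders separately.

*Case 1: members of $C_h$ who are not rewarded.* Condition (C1) requires $j$ to be active, which has probability $\delta$. By Markov's inequality, (C1) also has probability at most $\rho_j/(\gamma R_j)$. By Lemma 2,

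$$\Pr[j\text{ satisfies (C1)}]\le\min\{\delta,\ 25\gamma^{-2}y_j^{0.96}\}\le25\,\gamma^{-2}\delta^{0.1}y_j^{0.86}.$$

Here we used $\min\{a,b\}\le a^{0.1}b^{0.9}$ and $y_j\le1$.

Since $\mu_j>0$ and $j$ is not rewarded, $y_j^{0.02}\le(R_j/(\eta w))^{0.005}$. By Lemma 4, these probabilities sum to at most

$$40000\,\gamma^{-2}\delta^{0.1}\kappa^{-1/6}\eta^{-0.005}\ \le\ 10^5\,\delta^{0.09}\gamma^{-2.5}\ =\ \frac{10^5}{20^{4.5}}\,\gamma^2\ \le\ \gamma^2 .$$

*Case 2: rewarded bidders.* For $t=0,1,\dots$, let $S_t$ be the set of rewarded bidders with $4^{-t-1}\eta w<R_j\le4^{-t}\eta w$. By Lemmas 1(a) and 5, $\mathrm{OPT}(S_t)\le2\cdot4^{-t}\eta w/\delta$.

Every $j\in S_t$ has $b_j\ge2^{-t-1}\sqrt\eta\,w$. By (2), some member of $S_t$ satisfies (C3) with probability at most $4\cdot2^{-t}\sqrt\eta/\delta$. The sum over $t$ is $8\sqrt\eta/\delta=\gamma^2$. ∎

### 5.4 The revenue guarantee

**Theorem 2.** *Let $\varepsilon\in(0,1)$, and let the valuations be independent with known priors of finite mean. On every finite directed network $G$ with reachable bidders $N$, QBA has*

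$$\mathrm{Rev}(G)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_{-k}(N),$$

*where $k=O(\varepsilon^{-51})$ depends only on $\varepsilon$.*

*Proof.* Call $h$ *good* if $\tau_h\le w$ and $h$ is not rewarded. For a good $h$, condition on the coins and the other valuations. Her winning bids form a set of the form (3). By Fact 1(a), her expected charge is

$$\mathbb E[X_h;\ h\text{ wins}]\ \ge\ \mathbb E[Y_h;\ h\text{ wins}].$$

The charges of all other bidders are non-negative. Therefore

$$\mathrm{Rev}(G)\ \ge\ \sum_{h\text{ good}}\mathbb E[Y_h;\ h\text{ wins}]-\sum_ib_i. \tag{5}$$

Let $M=\max_{i\in N}Y_i$. Let $T_h$ be the event that $Y_h$ is positive and strictly the highest score. The scores are independent and have no positive atoms, so $\sum_h\mathbb E[Y_h;T_h]=w$.

Let $\theta=\min\{x\ge0:\Pr[M\le x]\ge\gamma\}$. Either $\theta=0$ or $\Pr[M\le\theta]=\gamma$. In both cases $\mathbb E[M;M\le\theta]\le\gamma w$.

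With probability at least $\gamma$, and independently of $Y_h$, all other scores are at most $\theta$. So $\gamma\,\mathbb E[Y_h;Y_h>\theta]\le\mathbb E[Y_h;T_h]$, and

$$\sum_h\mathbb E[Y_h;\ Y_h>\theta]\le w/\gamma. \tag{6}$$

On $T_h$ we have $K_h=N$. By Lemma 6(a), bidder $h$ then wins unless one of the following cases applies. For each case we bound its contribution to $\sum_h\mathbb E[Y_h;T_h]$.

1. $\tau_h>w$. This contributes at most $\gamma w$ by Lemma 3, since $\mathbb E[Y_h;T_h]\le\rho_h$.
2. $h$ is rewarded. This contributes at most $\eta w$ by Lemma 5.
3. $M<\gamma w$ or $M\le\theta$. This contributes at most $2\gamma w$.
4. $Y_h>\theta$ and $E_h$ occurs. By independence, Lemma 6(b) and (6), this contributes at most $2\gamma^2\cdot w/\gamma=2\gamma w$.

Now (5) and Lemma 5 give

$$\mathrm{Rev}(G)\ge(1-5\gamma-\eta-4\sqrt\eta)\,w\ge(1-6\gamma)\,w .$$

By Lemma 1(b), this is at least $(1-8\gamma)\mathrm{OPT}_{-k}(N)=(1-\varepsilon)\mathrm{OPT}_{-k}(N)$. ∎

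**Corollary 1.** *In the setting of Theorem 2, suppose that no bidder's expected payment in Myerson's auction on $N$ exceeds $(\varepsilon/k)\,\mathrm{OPT}(N)$. Then QBA earns at least $(1-2\varepsilon)\mathrm{OPT}(N)$. It therefore earns at least $1-2\varepsilon$ times the revenue on $G$ of every DBIC and IIR diffusion auction.*

*Proof.* In Myerson's auction, bidder $i$ pays $\mathbb E[X_i;\ i\text{ wins}]$ in expectation. For $|S|\le k$,

$$\mathrm{OPT}(N\setminus S)\ge\sum_{i\notin S}\mathbb E[X_i;\ i\text{ wins}]\ge(1-\varepsilon)\,\mathrm{OPT}(N).$$

Apply Theorem 2 and Fact 1(b). ∎

By symmetry, the hypothesis holds whenever each prior that occurs in $N$ is shared by at least $k/\varepsilon$ bidders. In particular, it holds for i.i.d. bidders once $|N|\ge k/\varepsilon$.

**Why not a referral auction?** Suppose the first-level rule of a referral auction is fixed without knowledge of the network. If the seller has one neighbor, she receives at most a fixed price, however many bidders lie behind that neighbor. For i.i.d. exponential valuations, $\mathrm{OPT}_{-k}(N)$ is unbounded in $|N|$. So such an auction guarantees no positive fraction of it.

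## 6 Limits of any diffusion auction

Both results of this section allow randomized DBIC auctions, and both use only trees.

We need one estimate. Suppose a bidder's valuation is uniform on $[0,L]$ and she wins with probability $q$. By IIR, her expected payment is at most $Lq$. By (1), her expected utility is at least

$$\int_0^L\alpha_i(v)\Big(1-\frac vL\Big)dv\ \ge\ \frac{Lq^2}{2}. \tag{7}$$

The inequality holds because, for a given $q$, the integral is smallest when $\alpha_i$ is the indicator of $[(1-q)L,L]$.

**Theorem 3.** *For every $k\ge1$ there are independent priors on $[0,1]$ with the following property. If a DBIC and IIR auction earns at least $(1-\varepsilon)\mathrm{OPT}_{-k}(N)$ on every network, then $\varepsilon\ge1/(1152k)$.*

*Proof.* Assume $\varepsilon\le1/2$. Take a star of $2k$ bidders. Each has a valuation that is uniform on $[0,1]$ with probability $1/k$, and is $0$ otherwise.

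By (2) with $b=1/2$, we have $\mathrm{OPT}_{-k}\ge(1-e^{-1/2})/2>1/6$. So some bidder $i$ pays at least $1/(24k)$ in expectation. Given that her valuation is positive, she therefore wins with probability at least $1/24$. By (7), her expected utility is at least $1/(1152k)$.

Now give $i$ a set of $k+1$ new out-neighbors, each with valuation $1$. In this network $\mathrm{OPT}_{-k}=1$. Bidder $i$ can restore the star by reporting no neighbors, so DBIC keeps her expected utility at least $1/(1152k)$. Welfare is at most $1$, and all expected utilities are non-negative. Hence the revenue is at most $1-1/(1152k)$. ∎

So no finite $k$ permits $\varepsilon=0$, and the least $k$ that works for all priors grows polynomially in $1/\varepsilon$.

**Theorem 4.** *For every $k\ge0$ and $c\in(0,1]$ there are independent uniform priors for which no DBIC and IIR auction with non-negative payments earns at least $c\cdot\mathrm{OPT}_{-k}(N)$ on every network.*

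*Proof.* Let $L=8/c$ and $q=c/(8(k+1))$, and fix an integer $T>2/q^2$. For $1\le t\le T$, generation $t$ consists of $k+1$ bidders with valuations uniform on $[0,L^t]$. Suppose an auction as in the statement exists.

We build networks $G_1,\dots,G_T$ and choose a bidder $i_t$ in each generation. In $G_1$, generation $1$ is attached to the seller. The network $G_{t+1}$ is obtained from $G_t$ by attaching generation $t+1$ to $i_t$.

In $G_t$, some member of generation $t$ survives any $k$ deletions, so $\mathrm{OPT}_{-k}\ge L^t/4$. By IIR, the earlier generations together pay at most $L^{t-1}=cL^t/8$ in expectation. Hence generation $t$ pays at least $cL^t/8$, and one of its members wins with probability at least $q$. Let $i_t$ be that member. By (7), her expected utility in $G_t$ is at least $L^tq^2/2$.

In $G_T$, bidder $i_t$ can produce $G_t$ by reporting no neighbors. So her expected utility in $G_T$ is also at least $L^tq^2/2$. She is never paid and her valuation is at most $L^t$. She must therefore win with probability at least $q^2/2$. These $T$ probabilities sum to more than $1$, a contradiction. ∎

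## 7 Summary and Plans of Extension

For independent bidders with known priors of finite mean, selling through an unknown network costs at most $\mathrm{poly}(1/\varepsilon)$ bidders and an $\varepsilon$ fraction of Myerson's revenue. In the worst case over priors, polynomially many bidders must be given up and referral bonuses must be paid.

Three questions remain. The exponent $51$ was not optimized and is far too large for practice; the true exponent lies between $1$ and $51$. QBA pays its bonuses even when the item is unsold, so it can run a deficit on individual bid profiles. By Lemma 5 this deficit is at most $\varepsilon\,\mathrm{OPT}(N)$, and we do not know whether it can be removed. Finally, our analysis does not cover correlated valuations.

## Appendix A: Virtual valuations for general priors

We prove Fact 1, dropping the index $i$. Let $\bar F(p)=\Pr[v\ge p]$, which is left-continuous. For $c\ge0$ define

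$$\Pi(c)=\max_{p\ge c}\,(p-c)\bar F(p).$$

The objective is upper semicontinuous, and it tends to $0$ as $p\to\infty$ because the mean is finite. So a smallest maximizer $p(c)$ exists.

The function $p(\cdot)$ is non-decreasing. Indeed, suppose $c<c'$ and $p'=p(c')<p=p(c)$. By the minimality of $p$, we have $(p-c)\bar F(p)>(p'-c)\bar F(p')$. Since $\bar F(p)\le\bar F(p')$, the same inequality holds with $c'$ in place of $c$. This contradicts the optimality of $p'$.

Define $X(v)=\sup\{c\ge0:p(c)\le v\}$, with $\sup\emptyset=0$. Then $X$ is non-decreasing and $X(v)\le v$.

The function $\Pi$ is convex, has subgradient $-\bar F(p(c))$ at $c$, and vanishes at infinity. Also $\{X>c\}\subseteq\{v\ge p(c)\}\subseteq\{X\ge c\}$. Therefore

$$\Pi(c)=\int_c^\infty\bar F(p(x))\,dx=\mathbb E(X-c)^+ .$$

*Part (a).* For $c>0$, the set $A=\{X\ge c\}$ equals $[p(c-),\infty)$. Let $c'\uparrow c$ in the identity $p(c')\bar F(p(c'))=\Pi(c')+c'\bar F(p(c'))$. This gives

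$$(\inf A)\Pr[A]=\mathbb E(X-c)^++c\Pr[A]=\mathbb E[X;A].$$

The sets $\{X>c\}$ with $c\ge0$ are increasing unions of such sets, and the identity passes to the limit.

*Part (b).* By (a), the stated auction earns $\mathbb E\max_iX_i$.

For the upper bound, let $B$ be any non-empty upward closed set of valuations. Put $p=\inf B$ and $c=X(p)\le p$. Then $X\ge c$ on $B$ and $X\le c$ outside $B$. Hence

$$\mathbb E[X;B]=\Pi(c)+c\Pr[B]\ge p\Pr[B].$$

By (1), a bidder with valuation $v$ pays in expectation at most

$$v\alpha(v)-\int_0^v\alpha=\int_0^1(\inf B_x)\,\mathbf 1[v\in B_x]\,dx,\qquad B_x=\{\alpha>x\},$$

where empty sets $B_x$ contribute $0$. So her expected payment is at most $\mathbb E[X\alpha]$. Since at most one bidder wins, the total revenue is at most $\mathbb E\max_iX_i$. ∎
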